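# Concave Upper Bounds on Demand for Submodular Functions and Competitive Influence Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

In continuous influence maximization with budget saving (CIM-BS), a marketing mix activates each user with a probability that is a monotone DR-submodular function of the mix. Functions of coverage type have tight concave upper bounds, which make the tools of convex optimization available. For general submodular functions, the known tight concave upper bounds are NP-hard to evaluate.

In this paper, we show that this obstacle disappears when the evaluator may remember its earlier answers. We give a polynomial-time procedure that answers any adaptive sequence of value and supergradient queries in exact agreement with a single concave upper bound. At every point, a lottery with that mean attains a $(1-1/e-\varepsilon)$ fraction of the bound, and this is optimal. A second version needs no lottery: the function itself attains a $(1/2-\varepsilon)$ fraction, while $0.626$ is impossible. Hence every deterministic first-order algorithm for concave functions transfers to monotone DR-submodular functions at a constant loss. As an application, we compute a constant-factor approximate Nash equilibrium of competitive CIM-BS with free disposal, for any number of firms, general activation functions and convex costs.

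## 1 Introduction

Influence maximization asks for seeds in a social network that start a large cascade [1]. In its continuous version, a marketing mix $x$ makes node $v$ a seed with probability $h_v(x)$, where $h_v$ is monotone and DR-submodular. Chen, Zhang and Zhao [2] add a reward for unspent budget, call the problem CIM-BS, and solve it by combining gradient methods with reverse influence sampling (RIS) [3].

Their results split into two cases. Under independent strategy activation, the objective has an explicit concave upper bound, and maximizing that bound gives their best algorithm. In the general case they have no such bound. They also ask whether gradient methods extend to competitive influence maximization.

The same split runs through submodular optimization. Coverage functions and sums of matroid rank functions have tractable concave relaxations [4, 5, 6]. Every monotone submodular function has concave relaxations with ratio $1-1/e$, but the known ones are NP-hard to evaluate [5, 7]. Maximization can avoid them. Arguments that need concavity itself, such as the convergence of gradient play to an equilibrium, have had no general counterpart.

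In this paper, we give a general black-box reduction from the submodular case to the concave case. An algorithm sees a function only through the answers to its queries. It is therefore enough to choose the concave bound *on demand*, as long as no answer contradicts an earlier one. The difficulty is that we cannot tell whether an answer is too high. A later query may expose the excess when the answer can no longer be withdrawn, and such excesses must not compound.

In summary, we prove the following.

- (a) Every monotone DR-submodular function has an efficient on-demand concave upper bound. Its ratio is $1-1/e-\varepsilon$ with mean-preserving lotteries and $1/2-\varepsilon$ without them (Theorem 3). The first ratio is optimal, and the second cannot reach $0.626<1-1/e$ (Theorem 4).
- (b) For monotone Lipschitz functions, submodular or not, an on-demand bound with lotteries is computationally equivalent to an approximation algorithm for budget saving with linear costs. The reduction preserves the ratio (Theorem 2).
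- (c) Gradient play on these bounds computes a $(1-e^{-1/2}-\varepsilon)$-approximate equilibrium of competitive CIM-BS with general activation functions, when firms may withhold offers (Theorem 5).

The proofs are in the appendix.

**Related works.** Explicit concave bounds are used for coverage functions in [2, 4, 8], for matroid rank sums in [5, 6], and for DR-submodular polynomials in [9]. Mitra, Feldman and Karbasi [10] obtain $1-1/e-\varepsilon$ for a monotone DR-submodular function plus a concave one, so the single-firm ratio is not at issue here.

The closest work is the round-or-separate method of Gupta and Levin [11], sharpened by Buchbinder, Naor and Wajc [12]. It either accepts a point or separates it from Wolsey's relaxation [13]. Our ray generator is their test in continuous form. Other ways of driving convex optimization with an approximation algorithm appear in [14, 15, 16], and our solver generator follows their decomposition idea. In those works the answers need not agree with any one convex set. Exact agreement is our contribution. It turns the resisting oracles of lower bound proofs [17] into an algorithm, in a spirit similar to online reconstruction [18]. Our inner loop is a level method [19].

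Competitive influence games go back to [20]. The last step of our equilibrium proof is the argument for socially concave games [21], which Etesami [22] applies to opinion dynamics. The exponential reparametrization comes from [6].

## 2 Preliminary and Model

Let $\mathcal D=[0,1]^d$, and write $|u|_+=\sum_i\max(u_i,0)$. A function $h$ with values in $[0,1]$ is *$L$-regular* if
$$h(x)\ge h(x')-L|x'-x|_+\qquad\text{for all }x,x'.$$
That is, $h$ is monotone and its slope in each coordinate is at most $L$. We assume $L\ge1$.

A function $h$ on $\mathbb R^d_+$ is *DR-submodular* if $h(x+\tau e_i)-h(x)$ is non-increasing in $x$ for every $i$ and $\tau\ge0$. We write $\nabla h$ for its vector of right partial derivatives, and we access $h$ by evaluating $h$ and $\nabla h$. Examples are activation functions, normalized influence spreads, and multilinear extensions of submodular set functions, evaluated at $x\wedge\mathbf 1$.

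**Definition 1 (On-Demand Concave Upper Bound).** Let $h$ be $L$-regular and let $\alpha,\delta\in(0,1]$. An *on-demand bound* for $h$ is a procedure with memory. It receives adaptively chosen points $y_1,y_2,\ldots\in\mathcal D$ and answers $y_t$ with an affine function $\ell_t$ whose slope lies in $[0,L/\alpha]^d$. For every $T$ there must be a concave $(L/\alpha)$-regular function $\bar h$ on $\mathcal D$, called a *witness*, such that
$$h\le\bar h\le\ell_t\ \text{ on }\mathcal D,\qquad \bar h(y_t)=\ell_t(y_t)\qquad\text{for all }t\le T.$$

- The procedure has *direct ratio* $\alpha$ and error $\delta$ if some witness satisfies $h(x)\ge\alpha\bar h(x)-\delta$ for all $x\in\mathcal D$.
- It has *lottery ratio* $\alpha$ and error $\delta$ if, for some witness and every $x\in\mathcal D$, there is a finitely supported random point $X\in\mathcal D$ with $\mathbb E X=x$ and $\mathbb E h(X)\ge\alpha\bar h(x)-\delta$. The procedure must output such a lottery at each query.

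Thus $\ell_t$ supplies the value and a supergradient of $\bar h$ at $y_t$.

We next define the competitive problem. There are $N$ firms and a network with $n$ nodes. Firm $i$ has $L$-regular DR-submodular activation functions $h_{i,v}$, a convex cost $c_i$, a budget $k_i$ and a balance parameter $\lambda_i\ge0$. Its feasible set, assumed non-empty, and its budget saving are
$$\mathcal P_i=\{x\in\mathcal D:c_i(x)\le k_i\},\qquad s_i(x)=\lambda_i(k_i-c_i(x)).$$
We assume that we can project onto $\mathcal P_i$ and compute supergradients of $s_i$ of norm at most $L_s$.

An *action* of firm $i$ is a mix $x_i\in\mathcal P_i$ together with probabilities $\pi_{i,v}\in[0,h_{i,v}(x_i)]$. Allowing $\pi_{i,v}<h_{i,v}(x_i)$ is free disposal: the firm may randomly withhold its offer from a user. Each pair $(i,v)$ *succeeds* independently with probability $\pi_{i,v}$.

Diffusion follows the triggering model. Each node $v$ independently draws a triggering set $T_v$ of in-neighbors from a given distribution, and uniformly random rankings of $T_v$ and of the firms. At time $0$, a node with a successful pair adopts its highest-ranked successful firm. In each later step, an inactive node with an active member of $T_v$ copies its highest-ranked active member. Let $g_i(\pi)$ be the expected number of nodes that adopt firm $i$.

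**Definition 2 (Equilibrium of Competitive CIM-BS).** A profile of actions is a *$(\gamma,\eta)$-equilibrium* if, for every firm $i$ and each of its actions $(x',\pi')$,
$$g_i(\pi)+s_i(x_i)\ \ge\ \gamma\, g_i(\pi',\pi_{-i})+s_i(x')-\eta .$$

We use the following bound on projected online gradient ascent [23]. On a convex set of diameter at most $\Delta$, for any $T$ concave payoffs with supergradients of norm at most $\Gamma$, step size $\Delta/(\Gamma\sqrt T)$ gives average regret at most $\Delta\Gamma/\sqrt T$.

## 3 Concave Upper Bounds on Demand

Section 3.1 collects two properties of DR-submodular functions. Section 3.2 gives a framework that makes answers consistent, and Section 3.3 instantiates it.

### 3.1 Properties of DR-Submodular Functions

Let $h$ be regular and DR-submodular. Raising one coordinate at a time shows that, for $z,u\ge0$,
$$\langle\nabla h(z+u),u\rangle\le h(z+u)-h(z)\le\langle\nabla h(z),u\rangle.\tag{1}$$
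In particular, $h$ is concave along non-negative directions. Define
$$\phi_z(x)=h(z)+\langle\nabla h(z),x\rangle .$$
By (1) and monotonicity, $\phi_z(x)\ge h(z+x)\ge h(x)$. Also by (1), whenever $z\ge p/r\ge0$,
$$\phi_z(p)\le h(z)+r\,[h(z)-h(z-p/r)].\tag{2}$$

Jensen's inequality fails for $h$ in general, but it holds for Poisson averages. This is a variant of the Poisson clock argument of [5, 7].

**Lemma 1.** Let $P_1,P_2,\ldots$ be i.i.d. with finite support in $\mathbb R_+^d$, and let $K$ be an independent Poisson variable with mean $r$. Then
$$\mathbb E\, h\Big(\frac1r\sum_{l\le K}P_l\Big)\le h(\mathbb E P_1).$$

### 3.2 Algorithmic Framework

Fix $M=L/\alpha$. A *cut* is an affine function with slope in $[0,M]^d$ that is at least $h$ on $\mathcal D$. A *cut generator* $\mathcal A$ takes a point $p\in\mathcal D$ and returns a cut. It may consult the history.

The framework stores a set $\mathcal C$ of cuts, initially holding only the constant $1$. It also stores the past values $b_j=\ell_j(y_j)$ and one *anchor* $(p_j,a_j)$ per query. An anchor is a point together with the height of the generated cut at that point. It generally differs from the query point.

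To answer $y_t$, we mix the past answers with one new point that lies below all stored cuts. Let $W$ be the polytope of vectors $\omega=(\mu_0,\ldots,\mu_{t-1},q,\beta)$ in which $\mu$ is a probability vector and
$$0\le q\le\mu_0\mathbf 1,\qquad 0\le\beta\le\mu_0\phi(0)+\langle\nabla\phi,q\rangle\quad\text{for all }\phi\in\mathcal C.$$
Here $\mu_0$ is the weight of the new point, and $q$ and $\beta$ are its position and height multiplied by $\mu_0$. Put
$$Y(\omega)=q+\sum_{j=1}^{t-1}\mu_jy_j,\qquad V(\omega)=\beta+\sum_{j=1}^{t-1}\mu_jb_j,\qquad J(\omega)=V(\omega)-M|Y(\omega)-y_t|_+ .$$
The minimax theorem gives
$$\max_{\omega\in W}J(\omega)=\min_{w\in[0,M]^d}\ \max_{\omega\in W}\ \big[V(\omega)+\langle w,y_t-Y(\omega)\rangle\big].\tag{3}$$
A single linear program yields this value and a minimizing $w$.

**Algorithm 1: OnDemand, answering query $y_t$.**

1. Set $\delta_t\leftarrow\delta/(4t^2)$ and $\tau\leftarrow1$.
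2. While $Q=\{\omega\in W:J(\omega)\ge\tau\}$ is empty, set $\tau\leftarrow\tau-\delta_t$.
3. Let $\omega=(\mu,q,\beta)$ be the point of $Q$ with least Euclidean norm.
4. Set $p\leftarrow q/\mu_0$, or $p\leftarrow0$ if $\mu_0=0$. Set $\phi\leftarrow\mathcal A(p)$.
5. If $\beta>\mu_0\phi(p)+\delta_t$, add $\phi$ to $\mathcal C$ and go to line 2.
6. Store the anchor $(p_t,a_t)=(p,\phi(p))$.
7. Let $b_t$ be the value of (3) and $w_t$ a minimizer. Add $\ell_t(x)=b_t+\langle w_t,x-y_t\rangle$ to $\mathcal C$ and return it.

Let $A$ consist of the anchors and all *graph pairs* $(p,h(p))$ with $p\in\mathcal D$. Define
$$\mathrm{Env}(x)=\sup\Big\{\sum_j\nu_ja_j-M\Big|\sum_j\nu_jp_j-x\Big|_+\Big\},\tag{4}$$
where the supremum ranges over finite convex combinations $\nu$ of pairs $(p_j,a_j)\in A$.

**Theorem 1.** For every $L$-regular $h$, every cut generator and every query sequence, the answers of Algorithm 1 have a witness $\bar h\le\mathrm{Env}+\delta$. For each $t$, the algorithm also yields a combination of anchors whose value in (4) at $x=y_t$ is at least $b_t-\delta$. Query $t$ makes $O(d^2M^2t^6/\delta^3)$ calls to $\mathcal A$.

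So the multiplicative loss does not grow with the number of queries. It depends only on the quality of the anchors.

**Lemma 2.**

(a) Suppose each anchor $(p,a)$ comes with a lottery of mean $p$ and expected value at least $\alpha a-\delta'$. Then Algorithm 1 has lottery ratio $\alpha$ and error $2\delta+\delta'$.

(b) Suppose $h(\sum_j\nu_jp_j)\ge\alpha\sum_j\nu_ja_j$ for every convex combination of pairs in $A$. Then Algorithm 1 has direct ratio $\alpha$ and error $\delta$.

### 3.3 Cut Generators

**General Monotone Case: the Solver Generator.** An *$\alpha$-solver* with error $\delta$ takes prices $w\in[0,L]^d$ and returns $x\in\mathcal D$ such that
$$h(x)-\langle w,x\rangle\ge\alpha h(o)-\langle w,o\rangle-\delta\qquad\text{for all }o\in\mathcal D.$$
This is the budget-saving problem with a linear cost, a budget that does not bind, and no loss on the saving term.

**Theorem 2.** Let $h$ be any $L$-regular function that we can evaluate. An $\alpha$-solver with error $\delta$ yields an on-demand bound with lottery ratio $\alpha$ and error $4\delta$, using $\mathrm{poly}(d,L/\alpha,t,1/\delta)$ solver calls at query $t$. Conversely, an on-demand bound with lottery ratio $\alpha$ and error $\delta$ yields an $\alpha$-solver with error $2\delta$, using $\lceil(dL/\delta)^2\rceil$ queries.

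**DR-Submodular Case: the Ray and Sum Generators.** Fix an integer $r\ge1$. Both generators return the cut $\phi_z$ that is lowest at $p$ among a finite set of probes $z$.

- The *ray generator* probes $p/r,2p/r,\ldots,p$.
- The *sum generator* probes every point $(u_1+\cdots+u_k)/r$ with $1\le k\le2r$ and $u_l\in\{p_1,\ldots,p_{t-1},p\}$, repetitions allowed.

The sum generator uses at most $(t+1)^{2r}$ probes. It tests an anchor only against its predecessors, and only on short sums. Lemma 1 shows that this suffices to control all convex combinations.

**Theorem 3.** Let $h$ be $L$-regular and DR-submodular.

(a) With the ray generator, Algorithm 1 has lottery ratio $1-(1+1/r)^{-r}\ge1-1/e-1/r$ and error $2\delta$.

(b) With the sum generator, Algorithm 1 has direct ratio $\frac12-\frac1{4r}$ and error $\delta$.

This gives the black-box reduction.

**Corollary 1.** Let $\mathcal B$ be a deterministic algorithm that accesses functions $f_1,\ldots,f_k$ on $\mathcal D$ only through values and supergradients in $[0,4L]^d$. Suppose that on all concave $4L$-regular inputs, whichever such supergradients it receives, it stops within $T$ queries with an output satisfying a property $\Pi(f_1,\ldots,f_k)$. Given $L$-regular DR-submodular functions $h_1,\ldots,h_k$ and $\varepsilon\in(0,1/4]$, we can compute an output satisfying $\Pi(\bar h_1,\ldots,\bar h_k)$ for some concave functions with
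$$(1/2-\varepsilon)\bar h_j-\delta\le h_j\le\bar h_j\quad\text{on }\mathcal D .$$
The overhead is $\mathrm{poly}(d,L,1/\delta)\cdot(T+1)^{O(1/\varepsilon)}$.

To see this, answer the queries by Theorem 3(b) with $r=\lceil1/(4\varepsilon)\rceil$. The resulting transcript is a legal run of $\mathcal B$ on the witnesses. The property $\Pi$ is arbitrary, so it may describe an optimum, dual prices, a saddle point or an equilibrium.

**Limits on the Ratios.** Theorem 3(a) is optimal, and its ratio cannot be reached without lotteries.

**Theorem 4.** For every $\varepsilon>0$ there are $\delta,\kappa>0$ such that the following holds for infinitely many $d$. Suppose a procedure has error $\delta$ on all $1$-regular DR-submodular functions, and has either lottery ratio $1-1/e+\varepsilon$ or direct ratio $0.626$. Then in the worst case it needs $e^{\kappa d}$ evaluations of $h$ and $\nabla h$ to answer its first query. This also holds for randomized procedures that succeed with probability $2/3$.

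**Total Time Complexity.** We count evaluations, real arithmetic operations, and linear or convex quadratic programs of polynomial size. Query $t$ costs $\mathrm{poly}(d,L,t,1/\delta)$ times the number of probes. Theorem 3(a) is therefore fully polynomial, and Theorem 3(b) is polynomial for each fixed $r$.

Exact evaluations are not essential. Suppose $h$ and its partial derivatives are known within $\pm\zeta$. Clip the estimated slope of $\phi_z$ to $[0,L]^d$ and add $(d+1)\zeta$. The result is a cut that exceeds $\phi_z$ by at most $2(d+1)\zeta$ on $\mathcal D$, and the error grows by at most that amount. Sampling thus extends Theorem 3, with high probability, to set functions given by a value oracle.

## 4 Gradient Method for Competitive CIM-BS

We first adapt RIS to several firms. Pick a uniformly random root and sample all triggering sets and rankings. A *backward path* starts at the root and moves from each node to a member of its triggering set. Compare backward paths by length, and break ties lexicographically by the ranks of their steps. Sort the reachable nodes by their least paths. Then replace each node $u$ by the pairs $(i,u)$, listed in $u$'s ranking of the firms. We call the resulting list an *ordered RR set*.

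Given $\theta$ ordered RR sets, let $\hat g_i(\pi)$ be $n/\theta$ times the sum, over these sets, of the probability that the first successful pair belongs to firm $i$. For $\xi\ge0$, write $\hat G_i(\xi)=\hat g_i(1-e^{-\xi})$, where the exponential acts coordinatewise.

**Lemma 3.** We have $\mathbb E\hat g_i=g_i$. Moreover, $\hat G_i$ is concave and non-decreasing in $\xi_i$, it is convex in $\xi_{-i}$, and $\sum_i\hat G_i$ is concave.

**Algorithm 2: CompGrad-RIS.** Its parameters are
$$\Gamma=n^2L\sqrt d+L_s,\quad T=\Big\lceil\frac{9N^2\Gamma^2d}{\eta^2}\Big\rceil,\quad \delta=\frac{\eta}{6n^2N},\quad \theta=\Big\lceil\frac{18n^2}{\eta^2}\ln(2nN2^{nN})\Big\rceil .$$

1. Sample $\theta$ ordered RR sets. For each $h_{i,v}$, start an on-demand bound with direct ratio $\alpha$ and error $\delta$. Choose any $x_i^1\in\mathcal P_i$.
2. For $t=1,\ldots,T$:
   - Query the bound for each $h_{i,v}$ at $x_i^t$, obtaining $\ell^t_{i,v}$. Set $\xi^t_{i,v}=\alpha\ell^t_{i,v}(x_i^t)$.
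   - Obtain each $x_i^{t+1}\in\mathcal P_i$ by a projected step of size $\sqrt d/(\Gamma\sqrt T)$ along
   $$\nabla s_i(x_i^t)+\alpha\sum_v\frac{\partial\hat G_i}{\partial\xi_{i,v}}(\xi^t)\,\nabla\ell^t_{i,v}.$$
3. Let $\bar x$ and $\bar\xi$ be the time averages. Return the mixes $\bar x_i$ and the probabilities $\pi_{i,v}=\min\{1-e^{-\bar\xi_{i,v}},\,h_{i,v}(\bar x_i)\}$.

**Theorem 5.** For $\eta\in(0,1]$, Algorithm 2 returns a $(1-e^{-\alpha},\eta)$-equilibrium with probability at least $1-1/n$. Hence, for every fixed $\varepsilon>0$, a $(1-e^{-1/2}-\varepsilon,\eta)$-equilibrium can be computed in time polynomial in $n,N,d,L,L_s$ and $1/\eta$.

Here $1-e^{-1/2}\approx0.393$. The proof shows why exact consistency matters. A regret bound controls only the sum of the firms' gaps from their benchmarks. With an approximate benchmark, one firm's gap can be negative and hide a large gap of another firm. The concavity of the witnesses makes every gap non-negative.

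## 5 Conclusion and Further Work

We have shown that a general monotone DR-submodular function can be presented to an algorithm as a concave function, with a constant loss that is optimal when lotteries are allowed. This extends the upper bound approach of [2] to general activation functions, and it brings gradient methods to their competitive setting.

Several questions remain open. The best direct ratio lies between $1/2$ and $0.626$. We do not know the best equilibrium ratio, or whether free disposal can be dropped. Our polynomials have high degree, and we make no claim of practical speed. Finally, the witness depends on the query sequence. Properties that compare different runs, such as truthfulness, therefore do not transfer automatically, and neither do guarantees that assume the input is independent of an algorithm's random choices.

## References

[1] D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. KDD 2003.

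[2] W. Chen, W. Zhang, H. Zhao. Gradient method for continuous influence maximization with budget-saving considerations. arXiv:1911.09100.

[3] C. Borgs, M. Brautbar, J. Chayes, B. Lucier. Maximizing social influence in nearly optimal time. SODA 2014.

[4] A. Ageev, M. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. J. Comb. Optim., 2004.

[5] G. Calinescu, C. Chekuri, M. Pál, J. Vondrák. Maximizing a submodular set function subject to a matroid constraint. IPCO 2007.

[6] S. Dughmi, T. Roughgarden, Q. Yan. From convex optimization to randomized mechanisms: toward optimal combinatorial auctions. STOC 2011.

[7] J. Vondrák. Submodularity in combinatorial optimization. PhD thesis, Charles University, 2007.

[8] M. Karimi, M. Lucic, H. Hassani, A. Krause. Stochastic submodular maximization: the case of coverage functions. NIPS 2017.

[9] D. Du. Concave roofs and downward recovery for DR-submodular polynomial maximization. arXiv:2610.04027.

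[10] S. Mitra, M. Feldman, A. Karbasi. Submodular + concave. arXiv:2106.04769.

[11] A. Gupta, R. Levin. The online submodular cover problem. SODA 2020.

[12] N. Buchbinder, J. Naor, D. Wajc. Chasing submodular objectives, and submodular maximization via cutting planes. arXiv:2511.13605.

[13] L. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. Combinatorica, 1982.

[14] R. Carr, S. Vempala. Randomized metarounding. Random Struct. Algorithms, 2002.

[15] Y. Cai, C. Daskalakis, S. M. Weinberg. Reducing revenue to welfare maximization: approximation algorithms and other generalizations. SODA 2013.

[16] E. Hazan, W. Hu, Y. Li, Z. Li. Online improper learning with an approximation oracle. NeurIPS 2018.

[17] A. Nemirovski, D. Yudin. Problem Complexity and Method Efficiency in Optimization. Wiley, 1983.

[18] B. Chazelle, C. Seshadhri. Online geometric reconstruction. J. ACM, 2011.

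[19] C. Lemaréchal, A. Nemirovskii, Y. Nesterov. New variants of bundle methods. Math. Program., 1995.

[20] S. Bharathi, D. Kempe, M. Salek. Competitive influence maximization in social networks. WINE 2007.

[21] E. Even-Dar, Y. Mansour, U. Nadav. On the convergence of regret minimization dynamics in concave games. STOC 2009.

[22] S. R. Etesami. Open-loop equilibrium strategies for dynamic influence maximization game over social networks. arXiv:2107.05138.

[23] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML 2003.

[24] J. Vondrák. Symmetry and approximability of submodular maximization problems. SIAM J. Comput., 2013.

## Appendix

## A Proof of Theorem 1

**Consistency.** We prove by induction on $t$ that $\mathcal C$ contains only cuts, that $b_t\in[0,1]$, and that
$$b_l\le\ell_j(y_l)\qquad\text{for all }j,l\le t.\tag{5}$$

Consider query $t$. For any $x\in\mathcal D$, the vector with $\mu_0=1$, $q=x$ and $\beta=h(x)$ lies in $W$, because $\mathcal C$ contains only cuts. Taking $x=y_t$ shows that $\max_WJ\ge0$. The constant cut gives $\beta\le\mu_0$, so $\max_WJ\le1$.

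By (3) and the choice of $w_t$, every $\omega\in W$ satisfies $V(\omega)\le\ell_t(Y(\omega))$. The vectors just described give $h\le\ell_t$ on $\mathcal D$, so $\ell_t$ is a cut. For $1\le l<t$, the vector with $\mu_l=1$ gives $b_l\le\ell_t(y_l)$.

Now let $j<t$. Since $\ell_j\in\mathcal C$ and (5) holds for earlier indices, every $\omega\in W$ satisfies
$$V(\omega)\le\ell_j(Y(\omega))\le\ell_j(y_t)+M|Y(\omega)-y_t|_+ .$$
Hence $b_t\le\ell_j(y_t)$, which completes the induction.

**Termination.** Since $\max_WJ\ge0$, the level $\tau$ takes at most $2+1/\delta_t$ values. Consider consecutive points $\omega,\omega'$ chosen at the same level, and let $\phi$ be the cut added between them.

The linear form $\beta-\mu_0\phi(0)-\langle\nabla\phi,q\rangle$ exceeds $\delta_t$ at $\omega$ and is at most $0$ at $\omega'$. From $\mu_0\phi(p)<\beta\le\mu_0$ we get $0\le\phi(0)\le\phi(p)<1$. The form therefore has squared norm at most $2+dM^2$, and
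$$\|\omega'-\omega\|^2\ge\delta_t^2/(2+dM^2).$$

The point $\omega$ has least norm in a convex set that contains $\omega'$. Thus $\|\omega'\|^2\ge\|\omega\|^2+\|\omega'-\omega\|^2$. Squared norms in $W$ are at most $d+2$, so each level makes $O(d^2M^2/\delta_t^2)$ calls. Multiplying by the number of levels gives the stated bound.

**Answers are dominated by anchors.** The polytope $W$ only shrinks during a query, so $\max_WJ\le\tau+\delta_t$ throughout. The final point $\omega$ has $J(\omega)\ge\tau$, $q=\mu_0p_t$ and $\beta\le\mu_0a_t+\delta_t$. Therefore
$$b_t\le\mu_0a_t+\sum_{j=1}^{t-1}\mu_jb_j-M|Y(\omega)-y_t|_++2\delta_t.\tag{6}$$

Define a distribution on the anchors by $\nu^t=\mu_0e_t+\sum_{j=1}^{t-1}\mu_j\nu^j$. Let $(\tilde p_t,\tilde a_t)$ be the mean anchor under $\nu^t$. Then
$$\tilde p_t-y_t=(Y(\omega)-y_t)+\sum_{j=1}^{t-1}\mu_j(\tilde p_j-y_j).$$
Since $|\cdot|_+$ is subadditive, (6) and induction give
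$$b_t\le\tilde a_t-M|\tilde p_t-y_t|_++2\sum_{j\le t}\delta_j .$$
The last term is less than $\delta$. So $\nu^t$ is the promised combination, and $b_t\le\mathrm{Env}(y_t)+\delta$.

**The witness.** Put
$$\bar h=\min\{1,\ \mathrm{Env}+\delta,\ \ell_1,\ldots,\ell_T\}.$$
The function $\mathrm{Env}$ is concave, being a partial supremum of a jointly concave function over the convex hull of $A$. It is at least $h$ because $A$ contains the graph pairs. It also satisfies $\mathrm{Env}(x)\ge\mathrm{Env}(x')-M|x'-x|_+$.

Thus $\bar h$ is concave, $M$-regular and at least $h$. At $y_t$, every term of the minimum is at least $b_t$, and $\ell_t$ equals $b_t$. Hence $\bar h$ is a witness. ∎

## B Omitted Proofs for the Cut Generators

### B.1 Proof of Lemma 1

Suppose $P_1=p_j$ with probability $\nu_j$. Let $K_j$ count the occurrences of $p_j$ among $P_1,\ldots,P_K$. The $K_j$ are independent Poisson variables with means $r\nu_j$. By (1), the function $h(\sum_j\kappa_jp_j)$ is concave in each $\kappa_j\ge0$ separately. Apply Jensen's inequality to the independent variables $K_j/r$, one at a time. ∎

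### B.2 Proof of Lemma 2

We first show how to move the mean of a lottery $P$ in $\mathcal D$ to any $x\in\mathcal D$. Define $X$ coordinatewise:

- If $\mathbb EP_i>x_i$, set $X_i=P_ix_i/\mathbb EP_i$.
- If $\mathbb EP_i<x_i$, set $1-X_i=(1-P_i)(1-x_i)/(1-\mathbb EP_i)$.
- Otherwise set $X_i=P_i$.

Then $X\in\mathcal D$, $\mathbb EX=x$ and $\mathbb E|P-X|_+=|\mathbb EP-x|_+$. Regularity gives
$$\mathbb Eh(X)\ge\mathbb Eh(P)-L|\mathbb EP-x|_+.\tag{7}$$

(a) Given $x$, choose a combination $\nu$ within $\delta$ of the supremum (4). At a query point, use the combination from Theorem 1 instead. In both cases its value is at least $\bar h(x)-2\delta$.

Mix the lotteries of its pairs with weights $\nu$, using the trivial lottery for a graph pair. By (7) and $L=\alpha M$, we obtain a lottery with mean $x$ and expected value at least
$$\alpha\Big(\sum_j\nu_ja_j-M\Big|\sum_j\nu_jp_j-x\Big|_+\Big)-\delta'\ \ge\ \alpha\bar h(x)-2\delta-\delta' .$$

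(b) For every combination $\nu$, regularity and the hypothesis give
$$h(x)\ge\alpha\sum_j\nu_ja_j-L\Big|\sum_j\nu_jp_j-x\Big|_+ .$$
Hence $h\ge\alpha\,\mathrm{Env}\ge\alpha\bar h-\delta$. ∎

### B.3 Proof of Theorem 2

Let $R=\lceil(dL/\delta)^2\rceil$.

**From a solver to a bound.** Given $p$, run $R$ steps of online gradient descent on the prices $w\in[0,L]^d$. The loss at step $l$ is $\langle w,p-x_l\rangle$, where $x_l$ is the solver's response to the current prices $w_l$. Return
$$\phi(o)=\frac1{\alpha R}\sum_{l=1}^R\big[h(x_l)+\langle w_l,o-x_l\rangle+\delta\big].$$
By the solver's guarantee, $\phi$ is a cut.

The average regret is at most $dL/\sqrt R\le\delta$. Let $P$ be uniform on $x_1,\ldots,x_R$. Then
$$\alpha\phi(p)\le\mathbb Eh(P)+\min_{w\in[0,L]^d}\langle w,p-\mathbb EP\rangle+2\delta=\mathbb Eh(P)-L|\mathbb EP-p|_++2\delta .$$
By (7), Lemma 2(a) applies with $\delta'=2\delta$.

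**From a bound to a solver.** Given $w$, run $R$ steps of online gradient ascent on $\mathcal D$. The payoff at step $t$ is $\alpha\ell_t(x)-\langle w,x\rangle$, where $\ell_t$ is the answer at the current point $y_t$. These payoffs have slopes in $[-L,L]^d$, so the average regret is at most $\delta$.

Since $\ell_t\ge h$, the step $t$ with the highest realized payoff satisfies
$$\alpha\ell_t(y_t)-\langle w,y_t\rangle\ge\alpha h(o)-\langle w,o\rangle-\delta\qquad\text{for all }o\in\mathcal D.$$
The lottery $X$ output at $y_t$ has $\mathbb E[h(X)-\langle w,X\rangle]$ at least the left side minus $\delta$. Return the best point of its support. ∎

### B.4 Proof of Theorem 3

(a) Let $(p,a)$ be an anchor and put $H_l=h(lp/r)$. By (2), $a\le H_l+r(H_l-H_{l-1})$ for $l=1,\ldots,r$. Equivalently,
$$a-H_l\le\frac r{r+1}(a-H_{l-1}).$$
Since $H_0\ge0$, we get $h(p)\ge(1-(1+1/r)^{-r})a$. Apply Lemma 2(a) with trivial lotteries. The numerical estimate follows from $(1+1/r)^{r+1}\ge e$.

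(b) We first treat short sums. Take $k\le2r$ pairs from $A$, with repetitions allowed. List them as $(u_1,\beta_1),\ldots,(u_k,\beta_k)$, with the anchors first in order of creation and the graph pairs last. Put $z_l=(u_1+\cdots+u_l)/r$.

We have $\beta_l\le\phi_{z_l}(u_l)$ for every $l$. For an anchor, this holds because $z_l$ was one of its probes. For a graph pair, it holds because $\phi_{z_l}\ge h$. By (2),
$$\beta_l\le h(z_l)+r\,[h(z_l)-h(z_{l-1})].$$
Summing over $l$ and using monotonicity gives
$$h\Big(\frac{u_1+\cdots+u_k}r\Big)\ge\frac{\beta_1+\cdots+\beta_k}{r+k}.\tag{8}$$
This inequality no longer depends on the order of the pairs.

Now take any finite convex combination $\nu$ of pairs in $A$. Draw i.i.d. pairs from $\nu$, with positions $P_1,P_2,\ldots$. Let $K$ be an independent Poisson variable with mean $r$, and put $K'=\min(K,2r)$. Lemma 1, monotonicity and (8) give
$$h\Big(\sum_j\nu_jp_j\Big)\ge\mathbb E\,h\Big(\frac1r\sum_{l\le K'}P_l\Big)\ge\mathbb E\Big[\frac{K'}{r+K'}\Big]\sum_j\nu_ja_j .$$

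For every $k\ge0$,
$$\frac k{r+k}=\frac12+\frac{k-r}{4r}-\frac{(k-r)^2}{4r(r+k)}\ \ge\ \frac12+\frac{k-r}{4r}-\frac{(k-r)^2}{4r^2}=:\chi(k).$$
For $k\ge2r$ we have $\chi(k)\le\frac12<\frac{2r}{r+2r}$. Hence $K'/(r+K')\ge\chi(K)$ always. Since $K$ has mean and variance $r$, we get $\mathbb E\chi(K)=\frac12-\frac1{4r}$. All heights $a_j$ are non-negative, so Lemma 2(b) applies. ∎

## C Proof of Theorem 4

We use the following case of Lemma 3.2 of [24], applied to the set function $\min\{|S|,1\}$ on $B$ elements.

**Proposition 1 ([24]).** For every $B$ there are $\varrho>0$ and a continuously differentiable, monotone, DR-submodular function $F:[0,1]^B\to\mathbb R_+$ with two properties:

- $F(u)$ is within $1/B$ of $1-\prod_j(1-u_j)$ everywhere.
- $F(u)=F(\bar u)$ whenever $\|u-\bar u\|\le\varrho$, where $\bar u$ replaces every coordinate of $u$ by their mean.

Below, $B$ is a large constant, $o(1)$ refers to $B\to\infty$, and $d$ is a large multiple of $2B^2$.

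**Construction.** Put $\psi(z)=F(z\mathbf 1/B)$ for $z\in[0,B]$. This function is concave and equals $1-e^{-z}+o(1)$ uniformly, so $\psi'(3)=e^{-3}+o(1)$. Let $\hat\psi$ be the tangent of $\psi$ at $3$ on $[0,3]$, and let it equal $\psi$ beyond $3$. Then $\hat\psi$ is concave and non-decreasing. The difference $\hat\psi-\psi$ is non-increasing with values in $[0,1]$.

Split the coordinates into two fixed halves. Partition the first half at random into $B$ equal blocks, and the second half at random into $B^2$ equal blocks. Let $u_j$ and $u'_j$ be the averages of $x\wedge\mathbf 1$ over the blocks of the first and second half, respectively. Define
$$z=\sum_{j\le B}u_j,\qquad\sigma=\sum_{j\le B^2}u'_j,\qquad\sigma_1=\sum_{j\le B}u'_j,\qquad\rho=1-\prod_{j\le B}(1-u'_j),$$
$$f_1=\psi(z)+\sigma_1,\qquad f_2=4/B+(1-\rho)\psi(z)+\rho\hat\psi(z).$$
Our three functions are
$$h_0=\min\{1,\sigma+\psi(z)\},\qquad h_1=\min\{1,\sigma+F(u)\},\qquad h_2=\min\{1,\ \sigma-\sigma_1+\min(f_1,f_2)\}.$$
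The function $h_0$ does not depend on the partitions.

Both $f_1$ and $f_2$ have non-negative, non-increasing partial derivatives, and $f_1-f_2$ is non-decreasing. The gradient of $\min(f_1,f_2)$ therefore switches from $\nabla f_1$ to the smaller $\nabla f_2$ on the upward-closed set $\{f_1\ge f_2\}$. So this minimum is monotone and DR-submodular. The same argument covers truncation at $1$. Thus all three functions are monotone and DR-submodular. Their slopes are $O(1/d)$ for fixed $B$, so they are $1$-regular.

**Indistinguishability.** Fix a point $x$. By Hoeffding's inequality for sampling without replacement, except with probability $e^{-\Omega(d)}$,
$$\|u-\bar u\|<\varrho\qquad\text{and}\qquad|\sigma_1-\sigma/B|\le1/B.$$
In that event $h_1=h_0$ near $x$. If $\sigma\le2$, then $\sigma_1<4/B$, so $h_2=h_0$ near $x$. If $\sigma>2$, then $\sigma-\sigma_1>1$, so $h_2=h_0=1$ near $x$.

Now take a union bound over the evaluations that the procedure makes on $h_0$. For small $\kappa$, a procedure with fewer than $e^{\kappa d}$ evaluations behaves identically on all three functions with probability above $0.9$. It succeeds on any two given functions with probability at least $1/3$. So for each pair of functions used below, there are partitions and random choices under which it succeeds on both and gives the same answer.

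Let the first query $y$ equal $1/B$ on the first half and $0$ on the second. It is the average of the indicator vectors of the blocks of the first half, and $h_1\ge1-o(1)$ at each of them. Concavity of the witness for $h_1$ forces the answer to satisfy $\ell_1(y)\ge1-o(1)$.

**Lottery ratio.** Compare $h_1$ with $h_0$. Every lottery with mean $y$ has $\sigma=0$ and $\mathbb Ez=1$. Its expected value under $h_0$ is at most $\psi(1)=1-1/e+o(1)$. This rules out the ratio $1-1/e+\varepsilon$ for large $B$ and small $\delta$.

**Direct ratio.** Compare $h_1$ with $h_2$. Let $y'$ be the average of the indicator vectors of the first $B$ blocks of the second half. At each of these vectors, $h_2\ge\hat\psi(0)=1-4e^{-3}+o(1)$. Every witness for $h_2$ therefore satisfies
$$\bar h\big((y+y')/2\big)\ge1-2e^{-3}-o(1).$$
At this midpoint $\sigma=\sigma_1$, $z=1/2$ and $\rho=1-e^{-1/2}+o(1)$. Hence
$$h_2\big((y+y')/2\big)\le(1-e^{-1/2})\big(e^{-1/2}+1-\tfrac72e^{-3}\big)+o(1).$$
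The quotient of the two bounds tends to $0.56355\ldots/0.90042\ldots<0.6259$. This rules out the ratio $0.626$ for large $B$ and small $\delta$. ∎

## D Omitted Proofs in Section 4

### D.1 Proof of Lemma 3

Fix the triggering sets, the rankings and the successful pairs. If no backward path reaches a seed, the root stays inactive. Otherwise, consider the least backward path that ends at a seed. The root is activated at the time equal to the length of this path.

If the length is positive, the root copies the highest-ranked member of its triggering set that is one step closer to the seeds. This member is the next node on the path, and the rest of the path is that node's least path to a seed. By induction, the root adopts the firm of the seed at the end of the path. That is the firm of the first successful pair in the ordered RR set. Averaging over the root gives $\mathbb E\hat g_i=g_i$.

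Now fix one ordered RR set, and consider the probability that firm $i$ wins it.

- Condition on the outcomes of the other firms' pairs. The probability is $1-\exp(-\sum_{u\in S}\xi_{i,u})$, where $S$ indexes the pairs of firm $i$ that precede every successful rival pair. This is concave and non-decreasing in $\xi_i$.
- Condition instead on the outcomes of firm $i$'s pairs. The probability is $0$ if none succeeds. Otherwise it is $\exp(-\sum\xi_{j,u})$, where the sum is over the rival pairs before the first success of firm $i$. This is convex in $\xi_{-i}$.

In each case the conditioning distribution does not depend on the variables in question, so averaging preserves the property. Finally, some firm wins with probability $1-\exp(-\sum\xi_{j,u})$, where the sum is over the whole list. This is concave in $\xi$. ∎

### D.2 Proof of Theorem 5

**Sampling.** The functions $g_i$ and $\hat g_i$ are multilinear on $[0,1]^{nN}$ with values in $[0,n]$. So $|\hat g_i-g_i|$ is largest at a vertex. By Hoeffding's inequality and a union bound over the firms and the $2^{nN}$ vertices, with probability at least $1-1/n$,
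$$|\hat g_i-g_i|\le\eta/6\qquad\text{everywhere, for all }i.\tag{9}$$

**Equilibrium for the witnesses.** After the run, fix witnesses $\bar h_{i,v}$ and put $\Lambda_i(x)=(\alpha\bar h_{i,v}(x))_v$. Then $\xi_i^t=\Lambda_i(x_i^t)$ for every $t$. By Lemma 3, the function
$$u_i^t(x)=\hat G_i(\Lambda_i(x),\xi^t_{-i})+s_i(x)$$
is concave. The direction used in Algorithm 2 is a supergradient of $u_i^t$ at $x_i^t$. Its norm is at most $\Gamma$, because $\partial\hat G_i/\partial\xi_{i,v}\in[0,n]$ and $\alpha\nabla\ell^t_{i,v}\in[0,L]^d$. Each firm therefore has average regret at most $\Gamma\sqrt{d/T}\le\eta/(3N)$.

Define
$$U_i=\hat G_i(\bar\xi)+s_i(\bar x_i),\qquad U_i^*=\max_{x\in\mathcal P_i}\big[\hat G_i(\Lambda_i(x),\bar\xi_{-i})+s_i(x)\big].$$
Convexity in $\xi_{-i}$ and the regret bound give
$$U_i^*\le\max_{x\in\mathcal P_i}\frac1T\sum_tu_i^t(x)\le\frac1T\sum_t\big[\hat G_i(\xi^t)+s_i(x_i^t)\big]+\frac\eta{3N}.$$
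Sum over $i$. Since $\sum_i\hat G_i$ and all $s_i$ are concave, we get $\sum_i(U_i^*-U_i)\le\eta/3$.

The witnesses are concave, so $\Lambda_i(\bar x_i)\ge\bar\xi_i$. Monotonicity in $\xi_i$ then gives $U_i^*\ge U_i$ for every $i$. All terms of the sum are non-negative, and hence
$$U_i\ge U_i^*-\eta/3\qquad\text{for every }i.\tag{10}$$

**Deviations in the true game.** Let $\gamma=1-e^{-\alpha}$ and $\tilde\pi=1-e^{-\bar\xi}$. Take any action $(x',\pi')$ of firm $i$. Since $\bar h_{i,v}(x')\ge h_{i,v}(x')\ge\pi'_v$ and $\pi'_v\in[0,1]$,
$$1-e^{-\alpha\bar h_{i,v}(x')}\ge1-e^{-\alpha\pi'_v}\ge\gamma\pi'_v .$$
By Section D.1, $\hat g_i(\cdot,\tilde\pi_{-i})$ is a non-negative combination of functions of the form $1-\prod_{u\in S}(1-\pi_{i,u})$. It is therefore monotone, zero at the origin, and concave along rays from the origin. With (10), this gives
$$\hat g_i(\tilde\pi)+s_i(\bar x_i)\ \ge\ \gamma\,\hat g_i(\pi',\tilde\pi_{-i})+s_i(x')-\eta/3.\tag{11}$$

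**The returned profile.** The returned actions are feasible by construction. By the direct ratio,
$$\tilde\pi_{i,v}\le\bar\xi_{i,v}\le\alpha\bar h_{i,v}(\bar x_i)\le h_{i,v}(\bar x_i)+\delta .$$
So the returned $\pi$ differs from $\tilde\pi$ by at most $\delta$ in each of its $nN$ coordinates. Replacing $\tilde\pi$ by $\pi$ changes each side of (11) by at most $n^2N\delta=\eta/6$. By (9), replacing $\hat g_i$ by $g_i$ changes each side by at most another $\eta/6$. Therefore
$$g_i(\pi)+s_i(\bar x_i)\ge\gamma\,g_i(\pi',\pi_{-i})+s_i(x')-\eta .$$

For the last claim of the theorem, use Theorem 3(b) with $r=\lceil1/(4\varepsilon)\rceil$. Then $\alpha\ge1/2-\varepsilon$, so $\gamma\ge1-e^{-1/2}-\varepsilon$. The quantities $T$, $\theta$ and $1/\delta$ are polynomial in the stated parameters, and each of the $nN$ on-demand bounds receives $T$ queries. ∎
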